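# The Number of Hidden Units Needed for Efficient Learning of Bounded Fan-in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two layer threshold networks with bounded fan-in, whose output weights have total magnitude at most $B$, can be agnostically learned to quadratic accuracy $\epsilon$ in polynomial time. The known algorithm returns of order $B^2/\epsilon$ hidden units, however small the target network is. We ask whether an efficient learner can return fewer when a small network fits the data, and show that it cannot. Unless NP has randomized quasi-polynomial time algorithms, the smallest size attainable in polynomial time is asymptotic to $B^2/(4\epsilon)$. The lower bound holds for noise-free targets of fan-in one with $(B^2/\epsilon)^{o(1)}$ units, even if the hypothesis has unrestricted fan-in and exceeds the weight bound by any constant factor. Unless W[1] has randomized fixed-parameter algorithms, $\Omega(1/\epsilon)$ units are needed for targets of a fixed size, even with no bound on the weights. Under the same assumption, for targets of size $O(\log(1/\epsilon))$, an agnostic learner using networks of any depth needs $\Omega(1/(\epsilon\log(1/\epsilon)))$ units in the first layer.

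*Index Terms* - Neural networks, agnostic learning, bounded fan-in, overparameterization, sparse approximation, hardness of approximation.

## 1 Introduction

The difficulty of training a neural network depends on how large a network the learner may use. Blum and Rivest [4] showed that fitting a very small architecture is NP-complete. On the positive side, Lee, Bartlett and Williamson [12] showed that two layer threshold networks with bounded fan-in are efficiently learnable in the agnostic model if the hypothesis may be larger than the target. Their algorithm extends the iterative approximation of Jones [10] and Barron [2]. It stops after $32B^2/\epsilon$ hidden units, where $B$ bounds the sum of the magnitudes of the output weights and $\epsilon$ is the accuracy.

That size takes no account of the size of the target. Lee, Bartlett and Williamson ask whether using a larger network gives a real computational advantage. In this paper we ask how much larger the network has to be. If a few hidden units fit the data exactly, must an efficient learner still add units in proportion to $1/\epsilon$?

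We show that it must, and we determine the constant. For every $\gamma>0$, about $(1+\gamma)B^2/(4\epsilon)$ units can be achieved in polynomial time. Under a standard complexity assumption, $(1-\gamma)B^2/(4\epsilon)$ units cannot, even when the target is smaller than every power of this number. The size $B^2/(4\epsilon)$ is what random sampling of hidden units gives for a target of unlimited size. In the worst case, therefore, an efficient learner gains nothing from the target being small.

Earlier lower bounds are of two kinds. Shalev-Shwartz, Srebro and Zhang [18] and Mirrokni et al. [15] show that order $B^2/\epsilon$ terms can be needed to approximate a point in a convex hull. In their examples no short approximation exists. Computational lower bounds, where a short solution exists but cannot be found, have been proved for sparse linear regression. Foster, Karloff and Thaler [7] rule out exceeding the optimal number of variables by only a factor $2^{\log^{1-\delta}n}$, on instances where the optimum is itself larger than this factor. Related results appear in [9, 17]. Lin, Mirrokni and Woodruff [13] relate the necessary factor to a restricted condition number, under a small-set expansion hypothesis. These results do not determine the size in terms of $B$ and $\epsilon$. They also confine the learner to the given features, whereas a network may form new ones.

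Our constructions borrow several ideas. We combine a hash tree [14] with a probabilistically checkable proof, as in Kilian's protocol [11]. In place of a cryptographic hash function we use a random lossless expander (see [5]), which suffices because a small network can mention only a short list of hash inputs. Soundness against lists is also the theme of Barto and Kozik [3]. Here the lists must be allowed to be much longer than the entire intended solution.

Section 2 defines the model and states the results, and Section 3 proves the upper bound. Section 4 shows how to make large fan-in useless to the learner. Section 5 gives the two encodings of hard problems, and Section 6 deduces the lower bounds.

## 2 Learning Model and Statement of Results

Let $\sigma(z)=1$ for $z>0$ and $\sigma(z)=0$ otherwise. We write $[R]=\{1,\dots,R\}$.

**Definition 1** *The class $\mathcal N^d_{B,k}$ consists of the functions*
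$$x\mapsto\sum_{i=1}^k w_i\,\sigma(v_i\cdot x+v_{i0}),\qquad x\in\mathbb R^n,$$
*with $\sum_i|w_i|\le B$ and at most $d$ nonzero coordinates in each $v_i$. Setting a parameter to $\infty$ removes the corresponding restriction.*

A learner is a randomized algorithm that receives $n,B,k,\epsilon$ and independent examples from a distribution on $\mathbb R^n\times[-B,B]$. The loss of $h$ is $L(h)=\mathbf E(h(x)-y)^2$. The algorithm *agnostically learns* a class if, for every distribution, with probability at least $2/3$ its hypothesis has loss at most $\epsilon$ above the infimum over the class. It *learns without noise* if this is required only when $y=f(x)$ for some $f$ in the class.

Parameters and examples are rational, and we count bit operations. A learner is *efficient* if its time is polynomial in $n,B,k,1/\epsilon$ and the lengths of the numbers it receives. The degree of the polynomial must not depend on $k$, which excludes trying all $k$-tuples of units.

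**Theorem 1** *Fix $d$ and $\gamma>0$. There is an efficient agnostic learner for $\mathcal N^d_{B,k}$ with hypotheses in $\mathcal N^d_{B,K}$, where $K\le(1+\gamma)B^2/(4\epsilon)+2$.*

We state the lower bounds for $B=1$ and $d=1$. They then hold for every larger fan-in, and rescaling the labels replaces $1/\epsilon$ by $B^2/\epsilon$.

**Theorem 2** *Fix $0<\gamma<1$ and $W\ge1$, and let $K=\lfloor(1-\gamma)/(4\epsilon)\rfloor$. Consider the task of learning $\mathcal N^1_{1,k}$ without noise, using hypotheses in $\mathcal N^\infty_{W,K}$.*

*(a) If NP does not have randomized quasi-polynomial time algorithms, no efficient learner performs this task for all sufficiently small $\epsilon$ and all $k\le2^{(\log_2(1/\epsilon))^\gamma}$.*

*(b) Suppose that for some $\alpha>0$, satisfiability of formulae of length $N$ has no randomized algorithm with time $2^{O(N^\alpha)}$. Then the same conclusion holds for $k\le(\log_2(1/\epsilon))^c$, where $c$ depends only on $\alpha,\gamma,W$.*

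The next result gives up the sharp constant, but allows smaller targets and more general hypotheses. Call a learner *weakly efficient* if its time is at most a computable function of $(k,\epsilon)$ times a fixed polynomial in $n$ and the length of the examples. Every efficient learner is weakly efficient.

**Theorem 3** *Assume that, for every computable $g$, no randomized algorithm decides whether a graph $G$ has a clique of size $t$ in time $g(t)|G|^{O(1)}$. Let $K(k,\epsilon)\ge1$ be a computable integer function.*

*(a) Suppose a weakly efficient algorithm learns $\mathcal N^1_{1,k}$ without noise, using hypotheses in $\mathcal N^\infty_{\infty,K(k,\epsilon)}$. Then there are $k$ and $c>0$ such that $K(k,\epsilon)\ge c/\epsilon$ for all $\epsilon\in(0,1)$.*

*(b) Suppose a weakly efficient algorithm agnostically learns $\mathcal N^1_{1,k}$, using hypotheses that consist of $K(k,\epsilon)$ threshold units followed by any efficiently evaluable function of their outputs. Then there are $k$ and $c>0$ such that $K(k\lambda,2^{-\lambda})\ge c\,2^\lambda/\lambda$ for all integers $\lambda\ge4$.*

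The assumption of Theorem 3 is the randomized form of $\mathrm{W}[1]\ne\mathrm{FPT}$ [6].

For a real vector $a$, write $T(a)=\sum_u a_u$. We call $a$ *$K$-sparse* if it has at most $K$ nonzero entries.

## 3 Approximation by Sampling

Theorem 1 combines the algorithm of [12] with Maurey's sampling argument [16]. We include the proof to fix the constant.

**Proof. (Theorem 1)** Define $\epsilon'$ by $3\epsilon'=\epsilon-\epsilon/(1+\gamma)$, and let $opt$ be the infimum of the loss over $\mathcal N^d_{B,\infty}$. By [12, Theorem 1], we can find in polynomial time, with probability $0.9$, a network $g\in\mathcal N^d_{B,\infty}$ with $L(g)\le opt+\epsilon'$. That algorithm only solves linear systems in $d+1$ unknowns and evaluates networks with prescribed rational weights, so its bit cost is also polynomial.

Let $B_+$ and $B_-$ be the total magnitudes of the positive and negative output weights of $g$. Put $K_0=(1+\gamma)B^2/(4\epsilon)$ and $K_\pm=\lceil K_0B_\pm/B\rceil$. For each sign that occurs, draw $K_\pm$ units of that sign independently, with probabilities proportional to the magnitudes of their weights. Give each the weight $\pm B_\pm/K_\pm$.

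The resulting network $h$ has at most $K_0+2$ units and mean $g$. Since a unit takes values in $\{0,1\}$,
$$\mathbf{Var}\,h(x)\le\frac{B_+^2}{4K_+}+\frac{B_-^2}{4K_-}\le\frac{B^2}{4K_0}=\epsilon-3\epsilon'.$$
Hence the nonnegative variable $L(h)-opt$ has mean at most $\epsilon-2\epsilon'$. By Markov's inequality it is at most $\epsilon-\epsilon'$ with probability at least $\epsilon'/\epsilon$. Draw $O(\epsilon/\epsilon')$ such networks, estimate their losses to within $\epsilon'/2$ on fresh examples, and return the best. $\square$

## 4 Removing the Fan-in

Our hard distributions have inputs $s\in\{-1,1\}^n$. A unit of large fan-in could usefully average many such inputs. We prevent this by presenting each input on its own random scale.

Let $P$ be a distribution of $(s,y)$, let $0<\eta\le1/6$, and put $E=\lceil K(n+1)^3/\eta\rceil$. Let $P^*$ be the distribution of $(x,y)$, where $x_u=2^{-e_u}s_u$ and $e$ is uniform on $[E]^n$ and independent of $(s,y)$. The examples have length polynomial in $n$, $K$ and $1/\eta$. Also $\sigma(x_u)=\sigma(s_u)$, so a target built from the units $\sigma(s_u)$ is unaffected. For a hypothesis $h$, let $h_e$ be the function of $s$ obtained by fixing $e$.

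**Lemma 1** *Let $h$ be a function of $K$ threshold units. With probability at least $\eta$ over $e$, both of the following hold.*

*(i) Each unit becomes a constant or one of the functions $(1\pm s_u)/2$, and we can efficiently tell which.*

*(ii) The loss of $h_e$ under $P$ is at most $1+3\eta$ times the loss of $h$ under $P^*$.*

**Proof.** For a unit $\sigma(v\cdot x+v_0)$, consider the nonzero numbers among $|v_0|$ and the $|v_u|2^{-e_u}$. Two given ones are within a factor $n+1$ of each other with probability at most $(2\log_2(n+1)+1)/E$. So, except with probability $K(n+1)^3/E\le\eta$, this happens for no pair in any unit. The largest term of each nonzero unit then exceeds the sum of the others and determines the output. This gives (i).

By Markov's inequality, (ii) fails with probability at most $1/(1+3\eta)\le1-2\eta$. $\square$

In particular, if $h\in\mathcal N^\infty_{W,K}$ and (i) holds, then
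$$h_e(s)=a_0+\tfrac12\,a\cdot s,\qquad a\text{ is $K$-sparse},\quad\|a\|_1\le W.\tag{1}$$

## 5 Encoding Hard Problems

### 5.1 Hashing short lists

Let $\Sigma$ be an alphabet of size $M$ containing $0$ and $1$. Let $H_1,\dots,H_R:\Sigma^b\to\Sigma$ be independent uniformly random functions, stored as tables. We call their indices *seeds*.

**Lemma 2** *Suppose $M\ge(3RN)^2$, and put $D=4(b+1)$. With probability at least $1-2/M$, every $A\subseteq\Sigma^b$ with $|A|\le N$ has decoders $\mathrm{dec}_r:\Sigma\to\Sigma^b$, $r\in[R]$, such that for each $\omega\in A$,*
$$\mathrm{dec}_r(H_r(\omega))=\omega\quad\text{for all but at most $D$ seeds $r$.}$$

We call the exceptional seeds *bad for $\omega$*.

**Proof.** Fix a set of $j\le N$ elements and reveal its $jR$ hash values one at a time. Each repeats an earlier value of the same function with conditional probability at most $N/M$. If every element collides with another under more than $D$ seeds, there are at least $jD/2$ repeats. This has probability at most
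$$\binom{jR}{jD/2}\Big(\frac NM\Big)^{jD/2}\le\Big(\frac{3RN}{M}\Big)^{jD/2}\le M^{-(b+1)j}.$$
There are at most $M^{bj}$ such sets, and $\sum_{j\ge1}M^{-j}\le2/M$.

Outside this event, we can repeatedly remove from $A$ an element that collides with the remaining ones under at most $D$ seeds. Order $A$ by reversing the order of removal. Let $\mathrm{dec}_r(z)$ be the first element with $H_r$-value $z$, or an arbitrary tuple if there is none. $\square$

### 5.2 Encoding a formula

By the PCP theorem [1], there is $c_0>0$ such that it is NP-hard to distinguish satisfiable 3CNF formulae from those in which every assignment falsifies at least a fraction $c_0$ of the clauses. Call the latter *far from satisfiable*. Let the formula have $\nu$ variables. By adding unused variables, we may assume that $\nu$ is large and at least the number of clauses.

Put $R=2\nu^2$ and $q=\lceil\ln(4R)/c_0\rceil$. As in [19], form $R$ *checks*, each the conjunction of $q$ independent random clauses. If the formula is far from satisfiable, a given assignment passes $\nu$ or more checks with probability at most $R^\nu(4R)^{-\nu}$. So with probability $1-2^{-\nu}$, no assignment does.

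Choose $2\le b\le\lceil\sqrt\nu\rceil$ and $t\le\lceil\log_2\nu\rceil$ with $b^t\ge\nu$, and put $m=t+1$. Place the variables at distinct leaves of the complete $b$-ary tree of height $t$. Given an integer $K'$, take hash functions as in Lemma 2 with $N=3qtK'$ and $M=(3RN)^2$.

A *position* is a vector $p\in[R]^m$. For $j\le t$, the coordinate $p_j$ is the seed used at height $j$, and $p_m$ names a check. Write $p_{-j}$ for $p$ with coordinate $j$ deleted.

An *opening* at $p$ assigns a tuple $\omega_v\in\Sigma^b$ to each internal node $v$ that lies above a variable of check $p_m$. The tuple lists claimed values for the children of $v$. Two conditions are required:

- If such a node $v$ has height $j<t$, then the value claimed for $v$ by its parent is $H_{p_j}(\omega_v)$.
- The values claimed for the variables of the check are bits that pass it.

Let $U$ be the set of all openings, each regarded as including its position $p(u)$. Then $|U|\le R^mM^{3qtb}$. Each opening has $m$ *keys*:
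$$\kappa_j(u)=\big(p_{-j},\ (\omega_v)_{v\text{ of height }j}\big)\quad(j\le t),\qquad\kappa_m(u)=\big(p_{-m},\ H_{p_t}(\omega_{\rm root})\big).$$

**Lemma 3** *(i) If the formula is satisfiable, there is an opening $u(p)$ at each position such that, for every $j$, the key $\kappa_j(u(p))$ does not depend on $p_j$.*

*(ii) If it is far from satisfiable, the following holds with probability at least $0.99$. For every $S\subseteq U$ with $|S|\le K'$, there are sets $X_j(\kappa)\subseteq[R]$ of size at most $\nu$ such that each $u\in S$ has $p_j(u)\in X_j(\kappa_j(u))$ for at least one $j$.*

**Proof.** (i) Write a satisfying assignment on the leaves, with zeros on unused leaves, and hash upwards using $H_{p_j}$ at height $j$. The inputs to height $j$ do not depend on $p_j$, and the value at the root does not depend on $p_m$.

(ii) At most $N$ tuples occur in $S$. Apply Lemma 2 to them. For $j\le t$ and a key $\kappa$ occurring in $S$, let $X_j(\kappa)$ consist of the seeds that are bad for some tuple in $\kappa$. There are at most $3qD\le\nu$ of these.

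A key $\kappa$ of type $m$ specifies all the seeds and a root value. Decoding downwards from the root gives an assignment, where symbols other than bits are read as $0$. Let $X_m(\kappa)$ be the set of checks that this assignment passes. It also has size at most $\nu$.

Suppose $u\in S$ has $p_j(u)\notin X_j(\kappa_j(u))$ for all $j\le t$. By induction from the root, decoding reproduces every tuple of $u$. The decoded assignment therefore passes check $p_m(u)$, that is, $p_m(u)\in X_m(\kappa_m(u))$. $\square$

We now attach noise to the keys. It cancels when all $R$ positions sharing a key are used equally. By Lemma 3, each member of a short list has one key at which its noise should survive. Taking products turns one key out of $m$ into almost all keys.

Fix $\ell\ge1$, and index the inputs by $\mathbf u=(u_1,\dots,u_\ell)\in U^\ell$. For $\mathbf j\in[m]^\ell$, define the *face* and the *index* of $\mathbf u$ by
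$$F_{\mathbf j}(\mathbf u)=(\kappa_{j_i}(u_i))_{i\le\ell},\qquad r_{\mathbf j}(\mathbf u)=(p_{j_i}(u_i))_{i\le\ell}\in[R]^\ell.$$
To draw a *noise vector* $s$, choose $\mathbf j$ uniformly. For each face $F$, choose independently a uniformly random function $\zeta_F:[R]^\ell\to\{-1,1\}$ with sum zero. Then set
$$s_{\mathbf u}=\zeta_{F_{\mathbf j}(\mathbf u)}(r_{\mathbf j}(\mathbf u)).$$
Each $s_{\mathbf u}$ has mean zero. Let $Q(a)=\mathbf E(a\cdot s)^2$, and take $K'=\ell K$.

**Lemma 4** *(i) If the formula is satisfiable, there is a set $S^*$ of $k=R^{m\ell}$ inputs whose sum is zero in every noise vector.*

*(ii) If the conclusion of Lemma 3(ii) holds, then every $K$-sparse $a$ satisfies*
$$Q(a)\ge\frac{\big(T(a)-\theta\|a\|_1\big)_+^2}{K},\qquad\text{where }\theta=e^{-\ell/m}+\frac{\ell\nu}{R}.$$

**Proof.** (i) Let $S^*=\{u(p):p\in[R]^m\}^\ell$. For each $\mathbf j$, this set splits into groups on which the face is constant and the index runs once through $[R]^\ell$. Each group sums to zero.

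(ii) Apply Lemma 3(ii) to the at most $\ell K$ openings that occur in the support of $a$. Fix $\mathbf j$. Let $A_{F,r}$ be the sum of the $a_{\mathbf u}$ with face $F$ and index $r$, and let $\bar A_F$ be its average over $r\in[R]^\ell$. Distinct entries of $\zeta_F$ have correlation $-1/(R^\ell-1)$, so
$$\mathbf E[(a\cdot s)^2\mid\mathbf j]=\frac{R^\ell}{R^\ell-1}\sum_{F,r}(A_{F,r}-\bar A_F)^2.\tag{2}$$

Mark a pair $(F,r)$ if it is the face and index of some member of the support, and $r_i\in X_{j_i}(F_i)$ for some $i$. Put
$$Y_{\mathbf j}=\sum_{(F,r)\text{ marked}}(A_{F,r}-\bar A_F).$$
At most $K$ pairs are marked. By the Cauchy-Schwarz inequality, (2) is at least $Y_{\mathbf j}^2/K$.

Each face has at most a fraction $\ell\nu/R$ of its indices marked. The terms $\bar A_F$ therefore contribute at most $(\ell\nu/R)\|a\|_1$ in magnitude to $Y_{\mathbf j}$.

The terms $A_{F,r}$ contribute the sum of those $a_{\mathbf u}$ whose pair is marked. Fix $\mathbf u$ in the support. For each $i$, at least one of the $m$ values of $j_i$ causes its pair to be marked. So its pair is unmarked with probability at most $(1-1/m)^\ell\le e^{-\ell/m}$ over $\mathbf j$.

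It follows that $\mathbf EY_{\mathbf j}\ge T(a)-\theta\|a\|_1$. Jensen's inequality completes the proof. $\square$

### 5.3 Encoding a graph

Lemma 4 is useful only when $\|a\|_1$ is bounded, because weights of opposite sign can cancel on a shared key. For Theorem 3 we hash along a path in both directions. Every key then nearly determines the object it came from, and such cancellation becomes rare.

Let $G$ be a graph and let $t\ge3$. Put $R=96t^3$. Take hash functions as in Lemma 2 with $b=2$ and $N=2K$, over an alphabet $\Sigma$ of size polynomial in $|G|$, $R$ and $K$ that contains the vertices.

For a sequence $v_1,\dots,v_t$ and $p\in[R]^t$, define prefix and suffix hashes by
$$z_0=z'_{t+1}=0,\qquad z_i=H_{p_i}(z_{i-1},v_i),\qquad z'_i=H_{p_i}(z'_{i+1},v_i).\tag{3}$$
The triple $(z_{i-1},v_i,z'_{i+1})$ does not depend on $p_i$.

A *site* is a triple $(c,i,p_{-i})$, where $c=(c_1,c_2)$, $1\le c_1<c_2\le t$ and $c_1\le i\le t$. The sites belonging to $c$ verify that $v_{c_1}$ and $v_{c_2}$ are adjacent. A *label* at a site is a tuple $(z,v,z',v')\in\Sigma^4$ subject to these conditions:

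- if $i=c_1$, then $\{v,v'\}$ is an edge;
- if $i=c_2$, then $v'=v$;
- if $i>c_2$, then $v'=0$.

Given also $p_i$, the label has a *left key* and a *right key*,
$$(z,\ H_{p_i}(z',v),\ v')\qquad\text{and}\qquad(H_{p_i}(z,v),\ z',\ v''),$$
where $v''=v'$ if $i<c_2$, and $v''=0$ otherwise.

Put $c^0=(1,2)$. For each $p\in[R]^t$ there are two kinds of *test*:

- For each $c$ and $c_1\le i<t$, compare the right key at $(c,i,p_{-i})$ with the left key at $(c,i+1,p_{-(i+1)})$.
- For each $c\ne c^0$, compare the right keys at $(c,t,p_{-t})$ and $(c^0,t,p_{-t})$.

The number $k$ of sites and the number $J$ of tests depend only on $t$.

Let $\Gamma$ have a column for each pair (site, label) and a row for each pair (test, key). An entry is $+1$ if the site is the first site of the test and the label produces that key. It is $-1$ in the same situation for the second site, and $0$ otherwise.

**Lemma 5** *(i) If $G$ has a clique of size $t$, there is a set $S^*$ of columns, one for each site, whose keys agree in every test. In particular these columns sum to zero.*

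*(ii) Otherwise, with probability at least $0.99$, every $K$-sparse $a$ satisfies*
$$(1-T(a))^2+\frac{\|\Gamma a\|_2^2}{J}\ge\frac{\tau}{K},\qquad\text{where }\tau=\frac1{16\,t^6k^2J}.$$

**Proof.** (i) Apply (3) to the clique. Use the labels $(z_{i-1},v_i,z'_{i+1},v')$, with $v'=v_{c_2}$ for $i\le c_2$ and $v'=0$ afterwards.

(ii) Apply Lemma 2 to the pairs $(z,v)$ and $(z',v)$ in the support of $a$. Say that a label in the support is *spoiled* if $p_i$ is bad for either of its pairs. For uniform $p$, a given label at a given site is spoiled with probability at most $\beta=24/R=1/(4t^3)$. An unspoiled label can be recovered from either of its keys by decoding. Hence the unspoiled labels at a site have distinct left keys and distinct right keys.

Let $\mathbf l_{c,i}$ and $\mathbf r_{c,i}$ be the vectors obtained by summing the entries of $a$ at site $(c,i,p_{-i})$ according to their left and right keys. They depend on $p$, and we write $\|\cdot\|=\mathbf E_p\|\cdot\|_1$. Let $\Lambda$ be the maximum, over $(c,i)$, of the expected total of $|a|$ at that site. Then $\Lambda\ge\|a\|_1/k$. Let $\Delta$ be the largest $\ell_1$ norm of the block of $\Gamma a$ belonging to one test, and put $\delta=\Delta+2\beta\Lambda$.

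We use the following observation repeatedly. Restrict $\mathbf l_{c,i}$ or $\mathbf r_{c,i}$ to any set of keys, which may depend on $p$. The norm of the restriction is within $\beta\Lambda$ of the expected total of $|a|$ over the unspoiled labels whose key lies in that set.

First we bound $\|\mathbf r_{c^0,t}\|$ from below. At the pair $(c,i)$ attaining $\Lambda$, we have $\|\mathbf r_{c,i}\|\ge\Lambda-2\beta\Lambda$. At each subsequent step,
$$\|\mathbf r_{c,i+1}\|\ge\|\mathbf l_{c,i+1}\|-2\beta\Lambda\ge\|\mathbf r_{c,i}\|-\delta.$$
Passing from $c$ to $c^0$ costs at most $\Delta$, so
$$\|\mathbf r_{c^0,t}\|\ge\Lambda-t\delta.\tag{4}$$

Next we bound it from above. Given a key $(z,z',v')$, decode $z$ successively with seeds $p_i,\dots,p_1$ to obtain symbols $v_i,\dots,v_1$. For $c_1\le i<c_2$, call the key *$(c,i)$-false* if $\{v_{c_1},v'\}$ is not an edge. For $i\ge c_2$, call it $(c,i)$-false if $\{v_{c_1},v_{c_2}\}$ is not an edge.

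Consider an unspoiled label at $(c,i,p_{-i})$. If $i=c_1$, its right key is not $(c,i)$-false. If $i>c_1$, its right key is $(c,i)$-false exactly when its left key is $(c,i-1)$-false. So the norm $\varphi_{c,i}$ of $\mathbf r_{c,i}$ restricted to the $(c,i)$-false keys satisfies
$$\varphi_{c,c_1}\le\beta\Lambda,\qquad\varphi_{c,i}\le\varphi_{c,i-1}+\delta.$$
Consequently $\mathbf r_{c^0,t}$ has norm at most $t\delta$ on the $(c,t)$-false keys. Since $G$ has no clique of size $t$, every key is $(c,t)$-false for some $c$. Therefore
$$\|\mathbf r_{c^0,t}\|\le\binom t2t\delta.\tag{5}$$

From (4) and (5), $\Lambda\le t^3\delta=t^3\Delta+\Lambda/2$. Thus $\Delta\ge\|a\|_1/(2t^3k)$. A block of $\Gamma a$ has at most $K$ nonzero entries, so
$$\|\Gamma a\|_2^2\ge\frac{\Delta^2}{K}\ge\frac{\|a\|_1^2}{4t^6k^2K}.$$
Either $\|a\|_1\ge1/2$ or $(1-T(a))^2\ge1/4$, and in both cases the claim follows. $\square$

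## 6 Main Results

Each proof builds a distribution $P$, runs the learner on $P^*$, and draws $e$ as in Lemma 1. A run is discarded if it exceeds the learner's time bound, if the hypothesis is not of the promised form, or if the simplification in Lemma 1(i) fails. We accept if $h_e$ has small loss under $P$ in one of $O(1/\eta)$ independent runs.

**Proof. (Theorem 2)** We may assume that $\gamma$ and $W$ are rational. Put $\eta=\gamma/8$, and use Section 5.2 with $\ell=\lceil m\ln(2W/\eta)\rceil$. For large $\nu$ we then have $\theta W\le\eta$.

Define $P$ as follows. With probability $\eta$, set every input equal to one uniform sign $\xi$ and set $y=\sigma(\xi)$. Otherwise draw a noise vector and set $y=1/2$. A function of the form (1) has loss
$$\big(a_0-\tfrac12\big)^2+\frac\eta4\,(1-T(a))^2+\frac{1-\eta}4\,Q(a),\tag{6}$$
which we can compute exactly using (2). We accept if it is at most $(1+3\eta)\epsilon$.

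Suppose the formula is satisfiable. By Lemma 4(i),
$$y=\frac1k\sum_{\mathbf u\in S^*}\sigma(x_{\mathbf u})$$
on every example from $P^*$. This target lies in $\mathcal N^1_{1,k}$, so by Lemma 1 each run accepts with probability at least $2\eta/3$.

Suppose the formula is far from satisfiable, and the conclusion of Lemma 3(ii) holds. If $T(a)\le1-\eta$, then (6) is at least $\eta^3/4$, which exceeds $2\epsilon$ for small $\epsilon$. Otherwise, Lemma 4(ii) shows that (6) is at least
$$\frac{(1-\eta)(1-2\eta)^2}{4K}\ge\frac{1-5\eta}{1-8\eta}\,\epsilon>(1+3\eta)\epsilon.$$
So no run accepts.

It remains to choose the parameters. We have $\log k=O(t^2\log\nu)$ and $n=|U|^\ell$. The whole procedure, including the construction of the hash tables, takes time
$$\exp\big(O(t^2\,b\,\log\nu\,\log(\nu/\epsilon))\big).$$

For (a), take $b=2$, $t=\lceil\log_2\nu\rceil$ and $\log_2(1/\epsilon)=\lceil(\log_2\nu)^{4/\gamma}\rceil$. Then $\log k=O(\log^3\nu)$, so $k$ is in the stated range, and the time is quasi-polynomial.

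For (b), take $t$ to be a large constant and $b=\log_2(1/\epsilon)=\lceil\nu^{1/t}\rceil$. Then $k\le(\log_2(1/\epsilon))^{O(t^3)}$ and the time is $\exp(O(\nu^{3/t}))$. Since $\nu$ is polynomial in the length of the original formula, a sufficiently large $t$ contradicts the assumption. $\square$

**Proof. (Theorem 3)** Let $(G,t)$ be given, take $k,J,\tau$ from Section 5.3, and put $\eta=1/6$.

(a) If the conclusion fails, a search depending only on $t$ finds $\epsilon$ such that $K=K(k,\epsilon)$ satisfies $16\epsilon K\le\tau$. Build $\Gamma$ for this $K$, and take one input for each column.

To draw from $P$, first choose a uniform sign $\xi$. With probability $1/2$, set all inputs to $\xi$ and set $y=\sigma(\xi)$. Otherwise choose a uniform test and an independent uniform sign for each key. An input at the first site of the test receives the sign of its key. An input at the second site receives the opposite of the sign of its key. All other inputs receive $\xi$, and $y=1/2+(k-2)\xi/(2k)$.

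If $G$ has a clique of size $t$, then $y=k^{-1}\sum_{u\in S^*}\sigma(x_u)$ always. With constant probability, a run therefore produces $h_e$ with loss at most $3\epsilon/2$.

If $G$ has no such clique, then by independence of the signs and Lemma 5(ii), every function of the form (1), with $W=\infty$, has loss at least
$$\frac18\Big((1-T(a))^2+\frac{\|\Gamma a\|_2^2}J\Big)\ge\frac\tau{8K}\ge2\epsilon.$$
The loss is an explicit quadratic in $(a_0,a)$, so the two cases can be distinguished. The time is a computable function of $t$ times a fixed polynomial in $|G|$, contrary to the assumption.

(b) If the conclusion fails, we can find $\lambda\ge4$ such that $\epsilon=2^{-\lambda}$ and $K=K(k\lambda,\epsilon)$ satisfy $2500\lambda\epsilon K\le\tau$. Build $\Gamma$ for this $K$. Let $\xi$ and the entries of $\zeta$ be independent standard Gaussian variables, and put
$$z_u=\xi+J^{-1/2}(\Gamma^{\mathsf T}\zeta)_u.$$
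Each $z_u$ has variance between $1$ and $2$.

Put $\rho=\lceil4\sqrt\lambda\rceil\le5\sqrt\lambda$. Let $\chi(z)$ be the element of $\{0,\epsilon,2\epsilon,\dots,1-\epsilon\}$ nearest to $1/2+z/(2\rho)$. The inputs of $P$ are the $\lambda$ binary digits of each $\chi(z_u)$, written as signs, and the label is $y=\chi(\xi)$. Since $\xi$ and the $z_u$ have bounded densities, $P$ can be sampled to negligible statistical error within the time allowed.

The rounding error $\psi(z)=\chi(z)-1/2-z/(2\rho)$ satisfies $|\psi(z)|\le\epsilon+(|z|-\rho)_+$. For a centred Gaussian variable of variance at most $2$,
$$\mathbf E(|z|-\rho)_+^2\le\int_0^\infty4r\,e^{-(\rho+r)^2/4}\,dr\le8e^{-\rho^2/4}\le\epsilon^2.$$
So $\psi(\xi)$ and each $\psi(z_u)$ have $L_2$ norm at most $2\epsilon$.

If $G$ has a clique of size $t$, the average of $z_u$ over $S^*$ is $\xi$. The function $k^{-1}\sum_{u\in S^*}\chi(z_u)$ lies in $\mathcal N^1_{1,k\lambda}$ and has loss at most $16\epsilon^2\le\epsilon$. With constant probability, a run therefore produces $h_e$ with loss at most $3\epsilon$.

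Suppose $G$ has no such clique. The function $h_e$ depends on at most $K$ of the $z_u$. For jointly Gaussian variables the best predictor is linear, and
$$\mathbf E(a\cdot z-\xi)^2=(1-T(a))^2+\|\Gamma a\|_2^2/J.$$
By Lemma 5(ii), the variable $2\rho(h_e-1/2)-\xi=2\rho(h_e-y+\psi(\xi))$ has $L_2$ norm at least $\sqrt{\tau/K}$. Hence
$$\sqrt{L(h_e)}\ge\frac{\sqrt{\tau/K}}{2\rho}-2\epsilon\ge3\sqrt\epsilon.$$

Both bounds remain valid after $h_e$ is clamped to $[0,1]$. Fresh examples then distinguish loss at most $3\epsilon$ from loss at least $9\epsilon$, which again contradicts the assumption. $\square$

## 7 Discussion and Open Problems

Under the stated assumptions, the number of hidden units used by the algorithm of [12] is optimal up to a constant factor among efficient learners. One round of resampling makes the constant optimal as well.

The proof of Theorem 2 also applies to the approximate Carathéodory problem. The inputs are unit vectors in $L_2(P)$ with computable inner products, and in the satisfiable case $2y-1$ is the average of $k$ of them. Maurey's argument approximates any point of the convex hull to squared distance $\epsilon$ using $\lceil1/\epsilon\rceil$ vectors. By (6), it is hard to do so with $(1-\gamma)/\epsilon$ vectors, even when $\epsilon^{-o(1)}$ vectors represent the point exactly.

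Theorem 3(a) does depend on the hypothesis having two layers. A noise-free target with $k$ units takes at most $2^k$ values. Each of its superlevel sets is a threshold function of those units, with a margin bounded below in terms of $k$ alone. Boosting [8] each level set therefore gives a three layer network with $O_k(\log(1/\epsilon))$ units. Theorem 3(b) shows that in the agnostic model this advantage disappears once the target has logarithmic size.

Several questions remain. We do not know whether the constant $1/4$ is still optimal when the output weights are unbounded or the target has a fixed size, or whether it follows from $\mathrm{NP}\not\subseteq\mathrm{BPP}$ alone. The logarithmic loss in Theorem 3(b) comes from truncating Gaussian variables and may be removable. Finally, our input dimension grows with the instance. It would be interesting to determine the smallest size that can be reached efficiently in a fixed dimension.

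## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45:501–555, 1998.

[2] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. on Information Theory*, 39:930–945, 1993.

[3] L. Barto and M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. In *Proc. SODA*, 2022.

[4] A. Blum and R. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 5:117–127, 1992.

[5] M. Capalbo, O. Reingold, S. Vadhan, and A. Wigderson. Randomness conductors and constant-degree lossless expanders. In *Proc. STOC*, 2002.

[6] R. G. Downey and M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141:109–131, 1995.

[7] D. Foster, H. Karloff, and J. Thaler. Variable selection is hard. In *Proc. COLT*, 2015.

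[8] Y. Freund. Boosting a weak learning algorithm by majority. *Inform. Comput.*, 121:256–285, 1995.

[9] A. Gupte and V. Vaikuntanathan. The fine-grained hardness of sparse linear regression. arXiv:2106.03131, 2021.

[10] L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *The Annals of Statistics*, 20:608–613, 1992.

[11] J. Kilian. A note on efficient zero-knowledge proofs and arguments. In *Proc. STOC*, 1992.

[12] W. S. Lee, P. L. Bartlett, and R. C. Williamson. Efficient agnostic learning of neural networks with bounded fan-in. *IEEE Trans. on Information Theory*, 42:2118–2132, 1996.

[13] H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[14] R. C. Merkle. A certified digital signature. In *Proc. CRYPTO*, 1989.

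[15] V. Mirrokni, R. Paes Leme, A. Vladu, and S. C. Wong. Tight bounds for approximate Carathéodory and beyond. In *Proc. ICML*, 2017.

[16] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[17] E. Price, S. Silwal, and S. Zhou. Hardness and algorithms for robust and sparse optimization. In *Proc. ICML*, 2022.

[18] S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optimization*, 20:2807–2832, 2010.

[19] D. Zuckerman. On unapproximable versions of NP-complete problems. *SIAM J. Computing*, 25:1293–1304, 1996.
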